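\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\tA}{\tilde A}
\newcommand{\gaps}{\sum_{i:\Delta_i>0}}

\title{Delay as Payoff with Few Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic Multi-armed Bandits (MAB) in which the payoff of a play is the delay of its feedback. Schlisselberg, Cohen, Lancewicki and Mansour reduced the additive delay term in the regret from the maximum delay $D$ to $d$, the smallest expected delay for costs or the second largest for rewards. Their algorithms repeatedly restart, bringing back arms they had eliminated. We determine what can be achieved with $r$ restarts. Over a long horizon, an additive term $A(d)$ is achievable if and only if the $(r+1)$-fold \emph{iterate} of $A$ is at least $\sqrt{Dd}$. This holds up to factors of order $r+1$ and $\log K$, where $K$ is the number of arms, and up to an additive $\tilde O(\sqrt{KD})$. In particular, the best bound of the form $d^\alpha D^{1-\alpha}$ has $\alpha=2^{-1/(r+1)}$. The lower bound applies to arbitrary algorithms: it counts how often the arm holding most of the plays is replaced by another. It shows that the logarithmic number of restarts in the original cost algorithm is necessary. We also give a counterexample to the regret bound stated in that work for elimination without restarts.
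\end{abstract}

\section{Introduction}
In some Multi-armed Bandit (MAB) problems the agent cares about a duration, such as the latency of a route or the survival time under a treatment. The payoff and the delay of the feedback are then the same random variable. Treating this as a general payoff-dependent delay adds the maximum delay $D$ to the regret \cite{lancewicki}. Schlisselberg et al.\ \cite{source} showed that one can pay much less: the smallest expected delay $d^*$ when delay is a cost, and the second largest expected delay $\bar d$ when it is a reward. We write $d$ for whichever applies.

The improvement changes how the algorithm behaves. Classical Successive Elimination (SE) drops an arm only when it is confident that the arm is suboptimal, and never returns to it. The algorithms of \cite{source} drop arms on the strength of a guess, and restart when the guess is refuted. This can happen logarithmically many times. Each restart may mean moving traffic back to an abandoned route, or reopening a closed arm of a clinical trial. For \emph{conservative} SE algorithms, which keep the optimal arm with high probability, the same work proves a lower bound of $\sqrt{Dd}$.

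This leaves two questions. Can some algorithm, of any design, achieve the additive term $d$ without repeatedly reversing its decisions? And how much does a single restart buy? We answer the first negatively and give the trade-off for every number of restarts.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||c|c|c|c||}
\hline
 & Restarts & Horizon $T=D^{1+\eta}$, $\eta>0$ & Horizon $T=D$\\
\hline\hline
\cite{source}, conservative SE & $0$ & $\sqrt{Dd}$ & $\sqrt{Dd}$\\
\cite{source}, main algorithms & logarithmic & $d$ & $d$\\
\hline
 & $0$ & $\sqrt{Dd}$ & $d^{0.618}D^{0.382}$\\
This work & $1$ & $d^{0.707}D^{0.293}$ & $d^{0.755}D^{0.245}$\\
 & $r$ & $2\alpha^{r+1}=1$ & $\alpha^{r+1}+\alpha^{r+2}=1$\\
\hline
\end{tabular}
\caption{Additive delay terms of the form $d^\alpha D^{1-\alpha}$, omitting logarithmic factors and an additive $\sqrt{KD}$. Decimals are rounded. Our exponents are optimal for both costs and rewards.}
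\label{tab}
\end{table}

\subsection{Our Contributions}
Consider regret bounds of the form $\gaps\frac{\log T}{\Delta_i}+A(d)$, and let $A^{[j]}$ be the $j$-fold composition of $A$ with itself.
\begin{enumerate}
\item We characterize the functions $A$ achievable with $r$ restarts, for every horizon $T\ge D$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). When $T\ge D^{3/2}$ the condition is
\[
A^{[r+1]}(x)\ \ge\ \sqrt{Dx}\qquad\text{for all }x\gtrsim K\log T .
\]
The lower bound loses a factor $O(r+1)$ in $A$. The upper bound loses a factor $O(\log K)$ and adds $\sqrt{KD\log T}$ to $A$, which is at most the usual worst-case term $\sqrt{KT\log T}$. Table~\ref{tab} lists the resulting exponents.
\item The lower bound needs no assumption on the algorithm. For fixed $K$ and polynomial $T$, any algorithm with additive term $O(d)$ must, on some instance, move three quarters of its cumulative plays from one arm to another $\Omega(\log D)$ times in expectation (Corollary~\ref{cor:doubling}).
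\item For bounds linear in $d$, as in \cite{source}, we remove the term $\sqrt{KD\log T}$. With $r$ restarts the optimal coefficient of $d+K\log T$ is $(D/(K\log T))^{1/(2r+2)}$ over long horizons, up to factors of order $r+1$ and $\log K$ (Theorem~\ref{thm:linear} and Corollary~\ref{cor:linear}).
\item Without restarts, the term $\sqrt{KD\log T}$ is necessary even when $d=0$ (Theorem~\ref{thm:floor}). This contradicts the upper bound for conservative SE stated in the appendix of \cite{source}. The main theorems of that paper do not use this bound.
\end{enumerate}

\subsection{Why iterates appear - intuition}
Take two arms with costs and an agent that guarantees additive regret $A(d)$. Put $x_{j+1}=A(x_j)$ and ignore constants. Suppose that after $x_1$ steps arm 1 has returned nothing, while arm 2 returns immediately except on a fraction $x_0/x_1$ of its plays. The missing plays of arm 2 might be about to return, in which case $d^*\approx x_0$. So the agent must by now have moved to arm 2.

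Instead, almost all plays of arm 1 turn out to have delay $x_1$, and the missing plays of arm 2 stay missing. Once they contribute $x_2$ to the mean of arm 2, the agent must move to arm 1. At that moment a fraction $x_0/x_2$ of the oldest plays of arm 1 can still be missing, so the argument repeats.

At move $r+1$, the abandoned arm may have mean $x_{r+1}$, while the chosen arm may have mean $Dx_0/x_{r+1}$. The move can be final only if $x_{r+1}^2\ge Dx_0$, or if the horizon is too short for the mistake to matter. Our algorithm shows that no instance is essentially worse than this one.

\paragraph{Paper organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:upper} contains the algorithm, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:discussion} the remaining gaps. The appendices prove some general lemmas and Theorem~\ref{thm:linear}.

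\section{Related work}\label{sec:related}
Lancewicki et al.\ \cite{lancewicki} adapted SE \cite{evendar} to reward-dependent delays, and Tang et al.\ \cite{tang} studied delay as reward. The closest work is \cite{source}. We take from it the model, the parameters $d^*$ and $\bar d$, and the idea of eliminating against a provisional threshold. Our lower bound extends its two-instance argument for conservative SE to a nested sequence of instances.

Zhang et al.\ \cite{zhang} extended delay as payoff to linear bandits, where Schlisselberg et al.\ \cite{linear} then proved that an additive $\Omega(D)$ is unavoidable. Han \cite{han} obtained bounds for general reward-dependent delays that do not involve the optimal arm's delay, using algorithms in which arms can become eligible again. To our knowledge, none of these works gives a trade-off between regret and the number of such returns.

Limits on adaptivity are well studied without delay, through batches \cite{perchet,gao} and switches \cite{cesa,simchi}. Those trade-offs come from sampling noise, and $O(\log\log T)$ switches suffice for nearly minimax regret with two arms. Ours comes from the unobserved tails of the delay distributions. Without delay, SE needs no restarts at all. Counting the retractions of a learner is an old idea in inductive inference \cite{putnam}.

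\section{Problem Setup}\label{sec:setup}
There are $K$ arms and $T$ steps, with $T\ge D\ge K\ge2$ all known. Playing arm $i$ at step $t$ draws an independent delay $X\in\{0,\dots,D\}$ from a distribution $\mathcal D_i$. The value $X$ is revealed at the end of step $t+X$, and the payoff is $X/D$. Let $d(i)$ be the mean of $\mathcal D_i$ and let $\mu(i)=d(i)/D$.

The optimal arm $i^*$ minimizes $\mu(i)$ for costs and maximizes it for rewards. As in \cite{source}, it is assumed unique. Put $\mu^*=\mu(i^*)$ and $\Delta_i=|\mu(i)-\mu^*|$. The regret is $\Reg=\mathbb E\sum_{t\le T}\Delta_{i_t}$. The parameter $d$ is the smallest $d(i)$ for costs and the second largest for rewards. \emph{Every statement applies to both settings unless we say otherwise.}

\begin{definition}[Restarts]
An \emph{SE algorithm} plays in rounds. In each round it plays every arm of a nonempty active set $S$ once. Between rounds it may change $S$ by any rule, using all past observations and randomness. A change that adds at least one arm is a \emph{restart}.
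\end{definition}

\begin{definition}[Reversals]
For any algorithm, an arm \emph{leads} at step $t\ge5$ if it received at least $3t/4$ of the first $t$ plays. List the leaders in order of time, skipping steps without one. A \emph{reversal} is a change of arm in this list.
\end{definition}

We prove upper bounds with restarts and lower bounds with reversals. By the next lemma, both then hold for either measure.

\begin{lemma}\label{lem:rev}
An SE algorithm makes at least as many restarts as reversals.
\end{lemma}

\begin{definition}[Feasible profiles]\label{def:feasible}
A \emph{profile} is a continuous nondecreasing function $A:[0,\infty)\to[0,\infty)$ such that $A(x)\ge x$ and $A(x)/x$ is nonincreasing. It is \emph{$r$-feasible at $x$} if the iterates $x_j=A^{[j]}(x)$ satisfy
\begin{equation}\label{eq:feasible}
x_{r+1}^2\ge Dx\qquad\text{or}\qquad x_{r+1}x_{r+2}\ge Tx .
\end{equation}
\end{definition}

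A profile satisfies $A(cx)\le cA(x)$ for $c\ge1$. If $T\ge D^{3/2}$ and $x\ge1$, only the first alternative in \eqref{eq:feasible} matters. Indeed, when it fails we have $x_{r+2}/x_{r+1}\le x_1/x\le x_{r+1}/x<\sqrt D$, so the second fails too.

\section{Elimination with few restarts}\label{sec:upper}
Let $\lambda=4\ln T$ and $\beta=\sqrt{KD\lambda}$. In this section we prove the following.

\begin{theorem}\label{thm:upper}
Let $A$ be a profile that is $r$-feasible at every $x\ge K\lambda$. There is an SE algorithm with at most $r$ restarts and
\[
\Reg=O\Big(\gaps\frac{\log T}{\Delta_i}+\big(A(d)+\sqrt{KD\log T}\big)\log K\Big).
\]
The constant is absolute. For rewards the factor $\log K$ can be omitted.
\end{theorem}

We begin with three standard tools, proved in Appendix~\ref{app:general}. Think of the delays of each arm as drawn in advance.

\begin{definition}
Let $G$ be the event that $|\sqrt{\hat g}-\sqrt{\mathbb E g}|\le\sqrt{\lambda/n}$ for every arm, every $n\le T$, every $s\in[D]$, and both functions $g(X)=\mathbf 1\{X\ge s\}$ and $g(X)=\min\{X,s\}/s$. Here $\hat g$ is the average of $g$ over the first $n$ delays of the arm.
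\end{definition}

\begin{lemma}\label{lem:good}
$G$ holds with probability at least $1-4/T$.
\end{lemma}

The failure of $G$ adds at most $4$ to the regret, so we assume $G$ in all upper bounds.

\begin{lemma}\label{lem:harmonic}
Consider consecutive rounds without a restart. Suppose that whenever a round begins $\tau$ steps into this stretch, its arms satisfy $\tau\Delta_i\le R$. Then the regret of the stretch is at most $K+R(1+\ln K)$.
\end{lemma}

\begin{lemma}\label{lem:finish}
There is an SE procedure \texttt{Finish}$(S)$ that starts from active set $S$, never restarts, and under $G$ has regret
\[
O\Big(\gaps\frac{\lambda}{\Delta_i}+D\max_{i\in S}\Delta_i+T\min_{i\in S}\Delta_i\Big).
\]
\end{lemma}

If $K\lambda>D$, then \texttt{Finish}$([K])$ already proves Theorem~\ref{thm:upper}. So assume $K\lambda\le D$, which gives $K\le\beta\le D$.

\subsection{LSE Algorithm}
Lazy Successive Elimination (\texttt{LSE}, Algorithm~\ref{alg}) starts with a \emph{pilot} of $n=\lceil\beta/K\rceil$ plays of every arm. Until it calls \texttt{Finish}, all its decisions come from watching these plays return.

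Let $\hat F_i(s)$ be the fraction of pilot delays of arm $i$ that are at least $s$. Define
\[
m_i(t)=\sum_{s=1}^{t}\hat F_i(s)\,\mathbf 1\{\hat F_i(s)\ge4\lambda/n\},\qquad t\in[D].
\]
This estimates the mean delay truncated at $t$, and it is known $t$ steps after the pilot ends. The summands are nonincreasing and lie in $[0,1]$. Hence $m_i(t)$ is nondecreasing, while $m_i(t)/t$ is nonincreasing and at most $1$.

\begin{lemma}\label{lem:estimates}
For every arm $i$ and $t\in[D]$, we have $m_i(t)\le4d(i)$ and $\mu(i)\le 3m_i(t)/t+9\beta/D$.
\end{lemma}
\begin{proof}
Let $F_i(s)=\Pr_{\mathcal D_i}[X\ge s]$. If $\hat F_i(s)\ge4\lambda/n$, then $G$ gives $\hat F_i(s)/4\le F_i(s)\le3\hat F_i(s)$. Otherwise it gives $F_i(s)\le9\lambda/n\le9\beta/D$. Summing over $s$ yields $m_i(D)\le4d(i)$ and $d(i)\le3m_i(D)+9\beta$. The two monotonicity properties finish the proof.
\end{proof}

Let $\ell(t)$ be the smallest $m_i(t)$ for costs, and the second largest for rewards. Then $\ell(t)$ is nondecreasing, $\ell(t)/t$ is nonincreasing, and $\ell(t)\le4d$.

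The profile $\tA=A+\beta$ is $r$-feasible at every $x\ge0$, because $\beta^2\ge Dx$ when $x\le K\lambda$. We use the threshold
\[
\theta(t)=50\,\tA(\ell(t))\le200\,\tA(d).
\]
The \emph{eligible set} $E(t)$ is defined as follows.
\begin{itemize}
\item For costs, $E(t)=\{i:m_i(t)\le\theta(t)\}$. It contains the arms attaining $\ell(t)$.
\item For rewards, at most one arm $w$ has $m_w(t)>\theta(t)$. If there is one, $E(t)=\{w\}$. Otherwise $E(t)=[K]$.
\end{itemize}

\begin{algorithm}[t]
\caption{Lazy Successive Elimination (\texttt{LSE})}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $T$, $K$, $D$, restart budget $r$, profile $A$.
\State \textbf{Initialization:} $S\gets[K]$; play $n$ pilot rounds.
\Repeat
 \State Play one round, and set $t\gets\min\{D,\text{steps since the pilot ended}\}$
 \If{$S\cap E(t)\neq\emptyset$}
  \State $S\gets S\cap E(t)$
 \ElsIf{fewer than $r$ restarts were used}
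  \State $S\gets E(t)$ \Comment{Restart}
 \Else
  \State Keep only one arm of $S$, with the smallest $m_i(t)$, and leave the loop
 \EndIf
\Until{$t=D$}
\State If fewer than $r$ restarts were used, set $S\gets E(D)$
\State Run \texttt{Finish}$(S)$
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}
Let $t_0$ be the first value of $t$ in the loop with $E(t)\ne[K]$. Let $t_1<t_2<\cdots$ be the values at which the loop restarts. Some of these may not exist. After the update at $t_j$ we have $S=E(t_j)$. Put $\ell_j=\ell(t_j)$, $u_j=\ell_j/t_j$ and $u_{-1}=1$.

The key point is that each restart makes two kinds of progress: it raises $\ell_j$ and it lowers $u_j$.

\begin{lemma}[Progress]\label{lem:progress}
Whenever $t_j$ exists, $u_j\le u_{j-1}\,\ell_j/\tA(\ell_j)$. If $j\ge1$, then also $\ell_j>\theta(t_{j-1})$.
\end{lemma}
\begin{proof}
At $t_0$ some arm has $\tA(\ell_0)\le m_i(t_0)\le t_0$, which proves the case $j=0$. For $j\ge1$ we prove the second claim, and find an arm $w$ and a time $t\in(t_{j-1},t_j]$ with
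\begin{equation}\label{eq:cross}
m_w(t_{j-1})\le\ell_{j-1}\qquad\text{and}\qquad m_w(t)>\theta(t).
\end{equation}

\emph{Costs.} An arm attaining $\ell_j$ is eligible at $t_j$, so it was inactive just before the restart. It was therefore ineligible at some time in $[t_{j-1},t_j)$, which gives $\ell_j>\theta(t_{j-1})$. An arm $w$ attaining $\ell_{j-1}$ is active after the update at $t_{j-1}$. It must become ineligible by $t_j$, which gives \eqref{eq:cross}.

\emph{Rewards.} Here $E(t_{j-1})=\{v\}$ and $E(t_j)=\{w\}$ with $v\ne w$. Thus $\ell_j\ge m_v(t_j)>\theta(t_{j-1})$, and \eqref{eq:cross} holds with $t=t_j$.

In both settings, \eqref{eq:cross} gives
\[
u_{j-1}\ge\frac{m_w(t)}{t}\ge\frac{\tA(\ell(t))}{t}\ge\frac{\tA(\ell_j)}{t_j}.
\]
The last step uses $\ell_j\le(t_j/t)\ell(t)$ and the fact that $\tA$ is a profile. Multiplying by $\ell_j/\tA(\ell_j)$ proves the first claim.
\end{proof}

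\begin{lemma}\label{lem:chain}
If $t_r$ exists, then $Du_r\le\tA(\ell_r)$ or $Tu_r\le\tA(\tA(\ell_r))$.
\end{lemma}
\begin{proof}
Set $x_r=\ell_r$. For $j=r-1,\dots,0$, choose $x_j\in[\ell_j,x_{j+1}]$ with $\tA(x_j)=x_{j+1}$. This is possible by continuity, since Lemma~\ref{lem:progress} gives $\tA(\ell_j)\le\ell_{j+1}\le x_{j+1}\le\tA(x_{j+1})$. Put $x_{r+1}=\tA(x_r)$. As $y/\tA(y)$ is nondecreasing,
\[
u_r\le\prod_{j=0}^r\frac{\ell_j}{\tA(\ell_j)}\le\prod_{j=0}^r\frac{x_j}{x_{j+1}}=\frac{x_0}{x_{r+1}}.
\]
Now apply \eqref{eq:feasible} to $\tA$ at $x_0$.
\end{proof}

\begin{lemma}[Affordable Elimination]\label{lem:safe}
The set passed to \texttt{Finish} contains an arm $w$ with $T\Delta_w\le12\tA(d)$.
\end{lemma}
\begin{proof}
If $t_r$ does not exist, this set is $E(D)$, and it contains $i^*$ by Lemma~\ref{lem:estimates}. Indeed, for costs, $m_{i^*}(D)\le4d\le12\ell(D)+36\beta\le\theta(D)$. For rewards, if $E(D)=\{w\}$, then $d(w)>\theta(D)/4\ge3\ell(D)+9\beta\ge d(i)$ for every $i\neq w$.

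Now suppose that $t_r$ exists and that $i^*$ is not in the final set. We claim that some $w$ in that set satisfies
\begin{equation}\label{eq:wrong}
4d>\theta(t_r)\qquad\text{and}\qquad\max\{\mu(w),\mu^*\}\le3u_r+9\beta/D .
\end{equation}
For costs, $i^*$ was ineligible at some time $t\ge t_r$, which gives the first inequality. Every update after $t_r$ keeps an active arm with the smallest $m_i(t)$. Hence $\min_{i\in S}m_i(t)/t\le u_r$ remains true, and Lemma~\ref{lem:estimates} gives the second. For rewards, the final set is $E(t_r)=\{w\}$ with $w\ne i^*$. So $4d\ge m_w(t_r)>\theta(t_r)$ and $m_{i^*}(t_r)\le\ell_r$, and \eqref{eq:wrong} follows again.

From \eqref{eq:wrong},
\[
12\tA(\ell_r)<d\le3Du_r+9\beta\le3Du_r+9\tA(\ell_r).
\]
Thus $Du_r>\tA(\ell_r)\ge\beta$, so the second alternative of Lemma~\ref{lem:chain} holds. Using \eqref{eq:wrong} once more,
$T\Delta_w\le12Tu_r\le12\tA(\tA(\ell_r))\le12\tA(d)$.
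\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\texttt{LSE} makes at most $r$ restarts by construction, and its pilot costs at most $2\beta$. By Lemma~\ref{lem:estimates},
\begin{equation}\label{eq:rate}
m_i(t)\le\theta(t)\quad\Longrightarrow\quad t\mu(i)\le4\theta(t).
\end{equation}

\emph{Costs.} Split the loop at its restarts. By \eqref{eq:rate} and Lemma~\ref{lem:harmonic}, a stretch ending at time $t$ costs $O(\theta(t)\log K)$. Lemma~\ref{lem:progress} gives $\theta(t_j)\ge50\ell_j>50\theta(t_{j-1})$, so these costs sum to $O(\tA(d)\log K)$. The final set is a singleton or a subset of $E(D)$. In the latter case, \eqref{eq:rate} gives $D\Delta_i=O(\tA(d))$ for all its arms.

\emph{Rewards.} Let $t$ be the last time in the loop with $m_{i^*}(t)\le\theta(t)$, or $0$ if there is none. By \eqref{eq:rate}, the plays of the loop up to the following update cost $O(\tA(d))$. At every later update the eligible set is $\{i^*\}$, so the algorithm either plays only $i^*$ or leaves the loop. If the final set is not a singleton, then $E(D)=[K]$, and \eqref{eq:rate} gives $D\mu^*=O(\tA(d))$.

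In both settings, Lemmas~\ref{lem:finish} and~\ref{lem:safe} bound the regret of \texttt{Finish} by $O(\gaps\lambda/\Delta_i+\tA(d))$. For a singleton this uses $D\le T$.
\end{proof}

\subsection{Linear Profiles}
The term $\sqrt{KD\log T}$ matters when $d$ is small. For linear profiles it can be avoided by also using plays made after the pilot. The proof is in Appendix~\ref{app:linear}.

\begin{theorem}\label{thm:linear}
Let $\kappa=K\lambda\le D$ and $\rho=(D/\kappa)^{1/(2r+2)}$. There is an SE algorithm with at most $r$ restarts and
\[
\Reg=O\Big(\gaps\frac{\log T}{\Delta_i}+(r+1)\,\rho\,(d+\kappa)\log K\Big).
\]
\end{theorem}

Taking $r=\lceil\log D\rceil$ recovers the additive term $d$ of \cite{source}, up to logarithmic factors. For comparison, running their cost algorithm with $r+1$ geometrically spaced thresholds gives the coefficient $(D/\kappa)^{1/(r+1)}=\rho^2$.

\section{Lower Bounds}\label{sec:lower}
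\subsection{Arbitrary Algorithms}

\begin{theorem}\label{thm:lower}
Let $A$ be a profile and $a\ge0$. Suppose that a possibly randomized algorithm satisfies
\[
\Reg\le\gaps\frac{a}{\Delta_i}+A(d)
\]
on every $K$-armed instance. Let $c\ge400$, and suppose that $cA$ is not $r$-feasible at some $x\ge\max\{1,Ka\}$. Then on some instance the expected number of reversals is at least $(r+1)(1-384/c)$.

In particular, if the algorithm makes at most $r$ reversals in expectation on every instance, then $400(r+1)A$ is $r$-feasible at every $x\ge\max\{1,Ka\}$.
\end{theorem}

\begin{proof}
Let $x_0=x$ and $x_{j+1}=cA(x_j)\ge400x_j$. Define
\[
p_j=\frac{x_0}{x_j},\qquad h_j=\Big\lfloor\frac{x_jx_{j+1}}{6x_0}\Big\rfloor\quad(j\ge0),\qquad h_{-2}=h_{-1}=0 .
\]
Then $5\le h_0<h_1<\cdots$, and
\begin{equation}\label{eq:areas}
x_{j+1}/8\le p_jh_j\le x_{j+1}/6,\qquad p_{j+1}h_j\le x_j/6 .
\end{equation}
Infeasibility means $x_{r+1}^2<Dx_0$ and $x_{r+1}x_{r+2}<Tx_0$. Hence $h_r<D$ and $h_{r+1}<T$.

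\emph{The instances.} Let $e(j)=1$ for even $j$ and $e(j)=2$ for odd $j$. Define two interlacing staircases by
\[
H_{e(j)}(s)=p_j\qquad\text{for }h_{j-2}\le s<h_j .
\]
Both are nonincreasing. For $j=0,\dots,r+1$, instance $I_j$ is specified by the values of $\Pr[X>s]$ for $0\le s<D$:
\begin{itemize}
\item the \emph{slow} arm $e(j)$ has $\Pr[X>s]=\max\{H_{e(j)}(s),p_j\}$;
\item the \emph{fast} arm $e(j+1)$ has $\Pr[X>s]=H_{e(j+1)}(s)\,\mathbf 1\{s<h_j\}$.
\end{itemize}
All other arms have constant delay $D$ for costs, and constant delay $0$ for rewards.

By \eqref{eq:areas}, the mean delay of the fast arm is at most
\[
p_{j+1}h_j+p_{j-1}h_{j-1}+p_{j-3}h_{j-3}+\cdots\le\tfrac16(x_j+x_j+x_{j-2}+\cdots)\le x_j/2,
\]
where terms with negative indices are omitted. The mean delay of the slow arm is at least $p_jD$, which exceeds $x_j$ because $x_j^2<Dx_0$. So the fast arm is optimal for costs and the slow arm is optimal for rewards. In both settings $d\le x_j/2$, all positive gaps are at least $p_j/2$, and the optimal arm alternates with $j$.

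\emph{Each instance forces a leader.} On $I_j$ the guarantee gives
\[
\Reg\le2Ka/p_j+A(x_j)\le2x_j+A(x_j)\le3x_{j+1}/c .
\]
Let $\mathcal E_j$ be the event that the optimal arm of $I_j$ leads at step $h_j$. Outside $\mathcal E_j$, the gaps of the played arms sum to at least $(h_j/4)(p_j/2)\ge x_{j+1}/64$. Therefore $\Pr_{I_j}[\mathcal E_j]\ge1-192/c$.

\emph{One instance forces all the leaders.} The law of the first $h_j$ plays depends only on the values $\Pr[X>s]$ with $s<h_j$. For $j\le r$, these values agree in $I_j$ and $I_{r+1}$, since both follow the staircases there. Hence $\Pr_{I_{r+1}}[\mathcal E_j]\ge1-192/c$ for every $j\le r+1$.

On $\mathcal E_j\cap\mathcal E_{j+1}$ there is a reversal in $(h_j,h_{j+1}]$. Each of these $r+1$ events has probability at least $1-384/c$ under $I_{r+1}$, which proves the bound. For $c=400(r+1)$ the bound exceeds $r$.
\end{proof}

\subsection{Consequences}

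\begin{corollary}[Optimal exponents]
Fix $K$, $r$, $\eta\ge0$ and $\alpha\in(0,1]$. Let $T=\lceil D^{1+\eta}\rceil$ and $D\to\infty$. Regret
$\tilde O\big(\gaps1/\Delta_i+\sqrt D+d^\alpha D^{1-\alpha}\big)$
is achievable on all instances with $r$ restarts, or with $r$ reversals, if and only if
\[
2\alpha^{r+1}\le1\quad(\text{when }\eta>0),\qquad\qquad\alpha^{r+1}+\alpha^{r+2}\le1\quad(\text{when }\eta=0).
\]
\end{corollary}
\begin{proof}
The profile $A(x)=\max\{x,x^\alpha D^{1-\alpha}\}$ is $r$-feasible at every $x\ge D$. At $x=D/y$ with $y>1$, its iterates are $x_j=Dy^{-\alpha^j}$. So \eqref{eq:feasible} asks that one of
\[
y^{1-2\alpha^{r+1}}\qquad\text{and}\qquad(D/T)\,y^{1-\alpha^{r+1}-\alpha^{r+2}}
\]
be at least $1$. This holds under the stated condition, and Theorem~\ref{thm:upper} applies.

If the condition fails, take $y=D^\epsilon$ with $0<\epsilon<1/2$, and with $\epsilon<\eta$ if $\eta>0$. Both quantities are then $D^{-\Omega(1)}$. Since $x\ge\sqrt D$, adding $\sqrt D$ to $A$ and multiplying by a polylogarithm changes the first $r+2$ iterates by only polylogarithmic factors. So Theorem~\ref{thm:lower} rules out the guarantee.
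\end{proof}

For $r=0$ and $T=D$ the optimal exponent is $(\sqrt5-1)/2$. This does not conflict with the $\sqrt{Dd}$ lower bound of \cite{source}, because \texttt{LSE} may discard the optimal arm when the horizon makes the loss affordable.

\begin{corollary}[Optimal linear coefficient]\label{cor:linear}
Let $\kappa=K\lambda\le D$, $T\ge D^{3/2}$ and $\rho\ge1$. If an algorithm with at most $r$ expected reversals has regret at most $O(\gaps\log T/\Delta_i)+\rho(d+\kappa)$ on all instances, then $\rho=\Omega\big((D/\kappa)^{1/(2r+2)}/(r+1)\big)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} at $x=\max\{\kappa,Ka\}=O(\kappa)$. Each iterate is at most $800(r+1)\rho$ times the previous one, and feasibility requires $x_{r+1}\ge\sqrt{Dx}$.
\end{proof}

\begin{corollary}[Reversals are necessary]\label{cor:doubling}
Suppose $\Reg\le\gaps a/\Delta_i+\rho d+b$ on all instances, with $\rho\ge1$ and $a,b\ge0$. Let $x=\max\{1,Ka,b\}$. On some instance the expected number of reversals is at least
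\[
\frac{\log(D/x)}{4\log(1536\rho)}-1 .
\]
\end{corollary}
\begin{proof}
Let $z=\log(D/x)/\log(1536\rho)$. We may assume $z>3$. Take the largest $r$ with $2r+3<z$, and apply Theorem~\ref{thm:lower} with $c=768$. Since $x_j\le(1536\rho)^jx$, we have $x_{r+1}^2\le x_{r+1}x_{r+2}<Dx\le Tx$. So the expected number of reversals is at least $(r+1)/2\ge(z-3)/4$.
\end{proof}

For fixed $K$ and polynomial $T$, the $O(\log D)$ restarts of the doubling algorithm in \cite{source} are therefore optimal in the worst case. The corollary also bounds switches, since each reversal requires one. With two arms and $T=D$, regret $\tilde O(\sqrt T+d)$ requires $\Omega(\log T/\log\log T)$ switches, against $O(\log\log T)$ without delay \cite{cesa,perchet}.

\subsection{Conservative SE algorithms}
Let $J$ be the following instance. For costs, arm 1 has constant delay $0$ and all other arms have constant delay $D$. For rewards, exchange $0$ and $D$. In both settings $d=0$ and all positive gaps equal $1$.

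\begin{theorem}\label{thm:floor}
Let $n\ge1$ be an integer with $Kn\le D/4$. An SE algorithm without restarts either has regret at least $(K-1)n/2$ on $J$, or has regret at least
\[
\frac{TKn}{4D}\,e^{-4Kn^2/D}
\]
on an instance whose positive gaps are all at least $Kn/D$.
\end{theorem}
\begin{proof}
If the first alternative fails, some arm $i\ne1$ is played fewer than $n/2$ times in expectation on $J$. With probability at least $1/2$ it is therefore absent from round $n$.

Form $J'$ by changing arms $1$ and $i$. The one with delay $D$ now has constant delay $Kn$. The one with delay $0$ now has delay $D$ with probability $p=2Kn/D\le1/2$, and delay $0$ otherwise. In both settings arm $i$ is optimal in $J'$, and all positive gaps are at least $Kn/D$.

With probability $(1-p)^n\ge e^{-2pn}$, the first $n$ delays of the random arm are $0$. Given this event, the first $n-1$ rounds and their observations have the same law as in $J$, since they take fewer than $Kn$ steps. So with probability at least $e^{-2pn}/2$, arm $i$ is eliminated before round $n$. At least $T/2$ plays are then suboptimal.
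\end{proof}

Let $T\ge D^4$ be large, let $K\ln T\le D$, and take $n=\lfloor\frac14\sqrt{D\ln T/K}\rfloor$. The second alternative gives regret at least $\sqrt T/2$. On that instance, $\gaps\log T/\Delta_i+D\log K=O(T^{1/4}\log T)$. Hence every SE algorithm without restarts that guarantees $O(\gaps\log T/\Delta_i+D\log K)$ has regret $\Omega(\sqrt{KD\log T})$ on $J$.

The appendix of \cite{source} states the bound $\gaps129\log T/\Delta_i+8\sqrt{2Dd^*}\log K$ for such an algorithm. On $J$ this is $O(K\log T)$, so it cannot hold in general. The step of its proof that splits a square root drops a factor $D/K_i$ from the logarithmic term. Theorem~\ref{thm:upper}, with $r=0$ and $A(x)=\max\{x,\sqrt{Dx}\}$, gives the corrected additive term $O\big(\sqrt{D(d+K\log T)}\log K\big)$.

\section{Discussion}\label{sec:discussion}
When delay is the payoff, regret close to the bounds of \cite{source} requires an algorithm to favor an arm and later withdraw that choice, possibly many times. Condition~\eqref{eq:feasible} measures how many. It is the same for costs and rewards, once $d$ is read as $d^*$ or $\bar d$.

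Two gaps remain. Our bounds differ by factors of order $r+1$ and $\log K$. Also, for $r\ge1$ we have matching bounds below $\sqrt{KD\log T}$ only for linear profiles. In that range an eliminated arm may have too few samples to reveal its tail, and the general condition could be different.

\appendix
\section{General Lemmas}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:rev}]
Let $s_0<\dots<s_k$ be steps with leaders, where consecutive leaders differ, and put $s_{-1}=0$. Then $s_j\ge3s_{j-1}$, so the window $(s_{j-1},s_j]$ has length $v\ge5$. The leader at $s_j$ receives at least $3s_j/4-s_{j-1}/4\ge3v/4>v/2+1$ plays in this window. An arm that is never the only active arm receives at most $v/2+1$, allowing for two partial rounds. So each of these leaders is the only active arm at some point in its window. Passing between two different singleton active sets requires a restart.
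\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Consider $n$ i.i.d.\ variables in $[0,1]$ with mean $p$. The probability that their average is at least $q>p$, or at most $q<p$, is at most $e^{-n\,\mathrm{kl}(q,p)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy \cite[Theorem~1]{hoeffding}. Since $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$, each of the $2KTD\le2T^3$ conditions fails with probability at most $2T^{-4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harmonic}]
This is the counting argument of \cite{lancewicki,source}. Suppose the last round containing arm $i$ begins after $\tau_i$ steps and has $K_i$ arms. Earlier rounds are at least as long, so arm $i$ is played at most $1+\tau_i/K_i$ times and costs at most $1+R/K_i$. The arm that is $j$-th from last to leave has $K_i\ge j$. Hence $\sum_i1/K_i\le1+\ln K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finish}]
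After each round, let $n$ be the number of rounds of \texttt{Finish} that ended at least $D$ steps ago. If $n\ge1$, compare the active arms by their average payoff over their first $n$ plays. Eliminate any arm that is worse than another by more than $4\sqrt{\lambda/n}$.

Under $G$ each average has error at most $2\sqrt{\lambda/n}$, so the best arm $w$ of $S$ stays active. Arms with $\Delta_i\le2\Delta_w$ cost at most $2T\Delta_w$ in total. Group the other arms by $\Delta_i\in(\delta,2\delta]$, with $\delta$ a power of two. Each arm in a group is worse than $w$ by more than $\delta/2$. So the whole group is gone within $D+K$ steps after round $\lceil256\lambda/\delta^2\rceil$. Up to that round each of its arms costs $O(\lambda/\Delta_i)$. Afterwards the group costs at most $2\delta(D+K)$. The latter terms sum to $O(D\max_{i\in S}\Delta_i)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
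Call a pair $(n,s)$, with $s\in[D]$, \emph{available} for arm $i$ if its first $n$ plays are all at least $s$ steps old. Let $\hat g$ be the average of $\min\{X,s\}/s$ over these plays. Taking extrema over the available pairs, define
\[
L_i=\max\, s\big(\sqrt{\hat g}-\sqrt{\lambda/n}\big)_+^2,\qquad U_i=\min\Big\{1,\ \min\big(\sqrt{\hat g}+\sqrt{\lambda/n}\big)^2\Big\}.
\]
Initially $L_i=0$ and $U_i=1$. Under $G$ we have $L_i\le d(i)$ and $\mu(i)\le U_i$. Every available pair satisfies
\begin{equation}\label{eq:pair}
U_i\le2L_i/s+8\lambda/n .
\end{equation}
Suppose arm $i$ has at some point been active in consecutive rounds of total length at least $\tau$, where $\tau\le2D$. Then
\begin{equation}\label{eq:active}
\tau U_i=O(L_i+\kappa).
\end{equation}
This is trivial for $\tau\le4K$. Otherwise use \eqref{eq:pair} with $n=\lfloor\tau/(2K)\rfloor$ and $s=\lfloor\tau/2\rfloor$.

Put $R=\rho(d+\kappa)$ and $Q_j=\kappa\rho^{2j+2}$, so that $Q_r=D$. The algorithms run in epochs $j=0,\dots,r$, each starting with all arms active. Within epoch $j$ write $h=Q_j/\rho$. Thus $h\le R$ if $j=0$, and $h=\rho Q_{j-1}$ if $j\ge1$.

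\paragraph{Rewards.}
Epoch $j$ ends with the first round that brings its length to at least $\min\{\rho Q_j,D\}$. While all arms are active, test after each round whether some arm $w$ has $L_w>Q_j\max_{i\ne w}U_i$. If so, keep only $w$ for the rest of the epoch. After epoch $r$, run \texttt{Finish} on the active set.

If a suboptimal arm passes the test, then $Q_j\mu^*<d$. This is impossible for $j=r$. For $j<r$, the rest of the epoch then costs at most $\rho d+K$.

Now suppose the test fails after $\tau$ steps of the epoch. Applying \eqref{eq:active} to the suboptimal arms gives $L_{i^*}=O(Rh/\tau)$. We claim that $\tau\mu^*=O(R)$. For $\tau\ge h$ this follows from \eqref{eq:active}. For $\tau<h$ and $j=0$ it is trivial. For $\tau<h$ and $j\ge1$ there are two cases.
\begin{itemize}
\item If $i^*$ was eliminated in epoch $j-1$, then $\mu^*<d/Q_{j-1}$, so $\tau\mu^*\le\rho d$.
\item Otherwise $i^*$ was active for at least $h$ consecutive steps. Then \eqref{eq:active} gives $\tau\mu^*=O\big((\tau/h)(L_{i^*}+\kappa)\big)=O(R)$.
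\end{itemize}
So each epoch costs $O(R)$. The final active set is either $\{i^*\}$, or $[K]$ with $D\mu^*=O(R)$. Lemma~\ref{lem:finish} completes the proof for rewards.

\paragraph{Costs.}
Put $b_j=\kappa\rho^{j+1}$. Epoch $j$ begins with a pilot of $\lceil b_j/K\rceil$ rounds. Let $\tau$ count the steps since that pilot ended. After each further round, let $U$ be the smallest value of $U_i$ recorded on an active arm so far in the epoch. Eliminate every arm with
\[
L_i>\max\{b_j,Q_jU\},
\]
except that while $\tau<\rho Q_j$, one active arm with the smallest $U_i$ is spared. If no arm remains, start epoch $j+1$. If some arm remains and $\tau\ge D$, stop the epochs.

In epoch $r$ we have $L_{i^*}\le d\le DU$, so $i^*$ survives and no later epoch is needed. Epoch $j\ge1$ is reached only if $d>b_{j-1}$ and the previous pilot is at least $h$ steps old. In particular $b_j\le R$ in every epoch, so each pilot costs $O(R)$.

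We claim that every arm kept at time $\tau$ satisfies $\tau U_i=O(R)$. If $i^*$ is still active, \eqref{eq:active} gives $U=O((d+\kappa)/\tau)$. If it was eliminated in this epoch, then $U<d/Q_j$. A spared arm has $U_i=U$ and $\tau<\rho Q_j$, so it satisfies the claim. Any other kept arm has $L_i=O(R+Rh/\tau)$. For $\tau\ge h$ the claim follows from \eqref{eq:active}, and for $\tau<h$ and $j=0$ it is trivial. For $\tau<h$ and $j\ge1$, the previous pilot makes the pair $(\lceil\lambda\rho^j\rceil,\lceil h\rceil)$ available. By \eqref{eq:pair} and $h/\rho^j=b_j$,
\[
\tau U_i\le2\tau L_i/h+8h/\rho^j=O(R).
\]
This proves the claim. By Lemma~\ref{lem:harmonic}, each epoch costs $O(R\log K)$.

When the epochs stop, all active arms have $DU_i=O(R)$. If this happens in epoch $r$, run \texttt{Finish}. Otherwise a restart is still available. Activate all arms and play rounds until at least $D$ more steps have passed, eliminating after each round the arms with $L_i>D\min_kU_k$. This never removes $i^*$. Every survivor has $L_i=O(R)$, so \eqref{eq:active} and Lemma~\ref{lem:harmonic} bound the cost of these rounds by $O(R\log K)$. Then run \texttt{Finish}.

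In either case, the set passed to \texttt{Finish} contains $i^*$ and all its arms have $D\Delta_i=O(R)$. Lemma~\ref{lem:finish} completes the proof. \qed

\end{document}
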